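# The Critical Depth for Benign Overfitting of Maximum Margin ReLU Networks on Sub-Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benign overfitting was first observed in deep networks, but its sharp theory for mixture data concerns linear and two-layer models. We study maximum margin ReLU networks of arbitrary depth and width, with unpenalized biases, on balanced over-parameterized sub-Gaussian mixtures. With two classes, every such network has exactly the decision rule of the linear support vector machine. With three classes, the linear risk bound survives up to depth three and fails at every depth from four on. These deeper networks have a sharp threshold at $n\Delta^2=6\operatorname{tr}(\Sigma)$, where $n$ is the sample size, $\Delta$ the distance between class means and $\Sigma$ the noise covariance. Below it, they fit the sample and give one and the same label to almost every test point. This happens even with clean labels, on data where shallower networks have exponentially small risk.

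## 1 Introduction

Deep networks can fit noisy data exactly and still predict well. Much of the theory of this *benign overfitting* studies linear models in their place. For linear regression, [2] characterized the phenomenon through the spectrum of the data covariance.

For classification, the standard test case is a mixture of sub-Gaussian clusters [5, 22]. Cao, Gu and Belkin [4] considered means $\pm\mu$ and a covariance $\Sigma$ of large trace. They proved that the maximum margin linear classifier is the minimum norm interpolator, and bounded its risk by
$$\exp\Big(-\frac{c\,n\|\mu\|^4}{n\|\mu\|_\Sigma^2+\|\Sigma\|_F^2+n\|\Sigma\|^2}\Big).$$
The trace does not appear in this bound. Learning is therefore possible when $\|\mu\|^2\ll\operatorname{tr}(\Sigma)/n$, where nearly all of the training margin comes from memorized noise. They left neural networks as an open direction. Related bounds are now known for two-layer leaky ReLU networks [7, 8, 10], but these results do not say what depth does.

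In this paper we determine the effect of depth for two and three classes. We treat every global maximizer of the margin, with all layers optimized and any hidden widths of at least two. The contributions are as follows.

- **Two classes.** At every depth, the network has exactly the decision rule of the linear support vector machine (SVM). It satisfies a risk bound of the form above. For weak signals, a constant fraction of the labels may be corrupted.
- **Three classes, depth at most three.** The network is an exact function of the minimum norm interpolator and satisfies the same bound.
- **Three classes, depth at least four.** The risk jumps from chance level to zero at $n\Delta^2=6\operatorname{tr}(\Sigma)$. For isotropic noise in dimension $d\gg n\log n$, the signal that gives vanishing risk is
$$\begin{cases}\Delta^2\gg\sqrt{d/n}, & \text{at depth }1,2,3,\\ \Delta^2\ge(6+\delta)\,d/n, & \text{at depth }4,5,\dots,\end{cases}$$
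for any fixed $\delta>0$. The constant $6$ is exact.
- **Technique.** We construct quadratic forms on the sample that no ReLU layer can increase. We also solve the nonconvex margin problem for an equilateral triple of inputs at every depth.

**Additional Related Work.** The linear theory has been extended to more general spectra and distributions [11, 15, 20] and to several classes [21]. Benign overfitting of deep networks under lazy training is studied in [24].

It is known that depth favors low rank [13, 19]. Jacot [13] observed that a classifier of rank one has no point where three classes meet, which is close to the mechanism behind our lower bound. In deep unconstrained features models, neural collapse is optimal for two classes [17] and can be suboptimal for more [9, 18]. These works describe the geometry of the fitted network. We obtain its population risk, the exact critical depth and the exact signal threshold.

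Our proofs borrow data piling from [1], a leave-one-out identity from [12], and layer peeling from [16]. The contraction of graph Dirichlet forms under Lipschitz maps is classical [3]. Related forms serve as dual certificates for metric learning in [14].

## 2 Problem Setting and Notation

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|v\|_\Sigma^2=v^\top\Sigma v$, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $A^+$ for the pseudo-inverse. The number of classes is $K\in\{2,3\}$, and $P=I_K-\mathbf 1\mathbf 1^\top/K$. Constants $c,C>0$ depend only on the sub-Gaussian parameter $\sigma_u$ below.

**Sub-Gaussian Mixture Model.** The means $\mu_1,\dots,\mu_K\in\mathbb R^d$ sum to zero and are at mutual distance $\Delta$. The matrix $M$ with these rows satisfies $MM^\top=(\Delta^2/2)P$. As in [4], the noise is $q=V\Lambda^{1/2}u$, where $\Sigma=V\Lambda V^\top$ is positive definite. The entries of $u$ are independent, with mean zero, variance one and sub-Gaussian norm at most $\sigma_u$.

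The labels $y_1,\dots,y_n$ are fixed and balanced, with $\nu=n/K$ in each class. The inputs are $x_i=\mu_{k_i}+q_i$, where the $q_i$ are independent copies of $q$. The cluster indices $k_i$ are fixed, and $k_i\ne y_i$ for at most $\eta n$ indices. Thus $\eta=0$ means clean labels. For $y$ uniform and $x=\mu_y+q$, the risk of $f:\mathbb R^d\to\mathbb R^K$ is
$$R(f)=\mathbb P\big(f_y(x)\le\max_{k\ne y}f_k(x)\big).$$

Put
$$T=\operatorname{tr}(\Sigma),\qquad s^2=\max_k\|\mu_k\|_\Sigma^2+\frac{\|\Sigma\|_F^2}{n}+\|\Sigma\|^2 .$$
Our over-parameterization condition is
$$n\sqrt{\log n}\;s\le\varepsilon T,\qquad\text{and also }\ n\Delta^2\le\varepsilon T\ \text{ if }\eta>0.\tag{$A_\varepsilon$}$$
Up to constants, the first inequality is weaker than the trace condition of [4].

**Maximum Margin Networks.** Let $\sigma(t)=\max\{t,0\}$. A network of depth $L$ computes
$$h_0(x)=x,\qquad z_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(z_l),\qquad f=z_L\in\mathbb R^K.$$
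The $L-1$ hidden widths are arbitrary integers, each at least two. Call the network *admissible* if $\|W_l\|_F\le1$ for all $l$. Its margin is
$$\gamma(f)=\min_i\min_{k\ne y_i}\big(f_{y_i}(x_i)-f_k(x_i)\big).$$

A *maximum margin network* is an admissible network with the largest margin $\gamma^*$. It exists because the biases can be confined to a bounded set without lowering the margin. Up to rescaling the layers, these are the minimizers of $\sum_l\|W_l\|_F^2$ subject to $\gamma(f)\ge1$. Depth one is the hard-margin SVM with intercept.

We write $f_{\rm LS}$ for the affine map $x\mapsto\Theta x+b$ of least $\|\Theta\|_F$ with $f_{\rm LS}(x_i)=e_{y_i}$ for all $i$.

**Connection to Weight Decay.** Suppose $\gamma^*>0$. Let $f_\beta$ minimize the summed cross-entropy loss plus $\beta\sum_l\|W_l\|_F^2$, and let $\pi=\prod_l\|W_l\|_F$. Compare $f_\beta$ with a maximum margin network rescaled to equal layer norms with product $\pi$. This gives
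$$\log(1+e^{-\gamma(f_\beta)})\le nKe^{-\pi\gamma^*}.$$
As $\beta\to0$ the loss tends to zero, so $\pi\to\infty$ and $\gamma(f_\beta/\pi)\to\gamma^*$. This is the argument of [23].

## 3 Main Results

In each theorem, a single event of probability at least $1-n^{-1}$ covers all stated depths, all widths and all maximizers.

**Theorem 3.1 (Two classes, any depth).** There is a constant $\varepsilon_0>0$ with the following property. Let $K=2$ and assume $(A_{\varepsilon_0})$. With probability at least $1-n^{-1}$, every maximum margin network of any depth satisfies
$$\operatorname{sign}\big(f_1(x)-f_2(x)\big)=\operatorname{sign}\big(f_{{\rm LS},1}(x)-f_{{\rm LS},2}(x)\big)\quad\text{for all }x\in\mathbb R^d.$$
If also $\eta\le\varepsilon_0$, then
$$R(f)\le C\exp\Big(-\frac{c\,n\Delta^4}{n\max_k\|\mu_k\|_\Sigma^2+\|\Sigma\|_F^2+n\|\Sigma\|^2}\Big).\tag{3.1}$$

**Theorem 3.2 (Three classes, depth at most three).** Let $K=3$ and assume $(A_{\varepsilon_0})$. With probability at least $1-n^{-1}$, every maximum margin network of depth $L\le3$ depends on $x$ only through $f_{\rm LS}(x)$. Moreover, $Pf(x)=\gamma^*Pf_{\rm LS}(x)$ whenever $f_{\rm LS}(x)$ has nonnegative entries. If also $\eta\le\varepsilon_0$, then (3.1) holds.

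One more layer changes the answer.

**Theorem 3.3 (Three classes, depth at least four).** For each $\delta\in(0,1)$ there is $\varepsilon=\varepsilon(\delta,\sigma_u)>0$ with the following property. Let $K=3$, assume $(A_\varepsilon)$, and put
$$\zeta=2\exp\Big(-\frac{c\,\delta^2\operatorname{tr}(\Sigma)}{n\|\Sigma\|}\Big).$$
For the case $L=4$, assume also that the entries of $u$ have densities. With probability at least $1-n^{-1}$, every maximum margin network of depth $L\ge4$ classifies the sample correctly and satisfies the following.

1. If $n\Delta^2\le(6-\delta)\operatorname{tr}(\Sigma)$, it predicts a single fixed class on all but a $\zeta$ fraction of the test distribution, and $|R(f)-2/3|\le\zeta$.
2. If $n\Delta^2\ge(6+\delta)\operatorname{tr}(\Sigma)$, then $R(f)\le\zeta$.

For $L\ge5$, the same holds for every admissible network with $\gamma(f)\ge(1-\varepsilon)\gamma^*$.

The last sentence covers global minimizers of cross-entropy with sufficiently small weight decay.

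The mechanism is geometric. The first layer uses the noise coordinates to send each training class to essentially one point. A test input shares only the mean with its class. It therefore travels only a fraction
$$\rho=\frac{n\Delta^2}{n\Delta^2+6\operatorname{tr}(\Sigma)}$$
of the way from the centroid to its class point. For $L\le3$ the three points form a triangle, all decision regions meet at the centroid, and a short distance suffices. For $L\ge4$ the points are nearly equally spaced on a line. The centroid then lies inside the region of the middle class, and leaving that region requires $\rho>1/2$.

**Implications for Specific Examples.** Both corollaries take $K=3$ and Gaussian noise.

**Corollary 3.4 (Isotropic mixtures).** Let $\Sigma=I$ and $\eta=0$. Suppose $n\to\infty$, $d/(n\log n)\to\infty$ and $n\Delta^2/d\to r\in[0,\infty)$. The following limits hold in probability.

- If $L\le3$ and $n\Delta^4/d\to\infty$, then $R(f)\to0$.
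- If $L\ge4$, then $R(f)\to2/3$ for $r<6$ and $R(f)\to0$ for $r>6$.

Indeed, $T=d$ and $s^2=O(d/n)$ here, so $(A_\varepsilon)$ eventually holds for every $\varepsilon$.

**Corollary 3.5 (Polynomial spectrum decay).** Let $\Sigma$ have eigenvalues $j^{-\alpha}$, $j\le d$, with $\alpha\in(1/2,1)$. Fix $n$, $\Delta$ and $\eta\le\varepsilon_0$, and let $d\to\infty$. For each large $d$, with probability at least $1-n^{-1}$,
$$R(f)\le C\exp\Big(-\frac{c\Delta^4}{\Delta^2+C_\alpha}\Big)\ \text{ if }L\le3,\qquad R(f)=\frac23+o(1)\ \text{ if }L\ge4 .$$

Here $T\to\infty$ while $s^2\le\Delta^2+C_\alpha$. So the dimension-free regime discovered in [4] persists to depth three and disappears at depth four, however large the fixed signal is.

**Remark 3.6.** Failure at weak signal does not depend on the symmetry of the means. Part 1 of Theorem 3.3 also holds for arbitrary means with $\|\mu_k\|\le\Delta$ and $n\Delta^2\le\varepsilon T$. The only change in the proof is that the error in Lemma 4.1(c) becomes $C(s+\Delta^2)$, which is still $O(\varepsilon T/n)$.

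## 4 Proof of the Main Results

### Step 1. Replacing Each Class by One Point

Let $X\in\mathbb R^{n\times d}$ be the data matrix and $Y\in\mathbb R^{n\times K}$ the one-hot label matrix. Let $\mathcal S=\operatorname{span}\{x_i-x_j:y_i=y_j\}$. All inputs with label $k$ have the same projection $\xi_k$ onto $\mathcal S^\perp$. Let $\Xi$ have rows $\xi_k$, let $\bar\xi$ be their mean, and let $\mathcal V=\operatorname{span}\{\xi_k-\xi_j\}$. We write $\Pi$ for orthogonal projections. Define
$$\tau^2=\frac{\Delta^2}{2}+\frac T\nu,\qquad \operatorname{var}(v)=\frac1\nu\Big\|v-\frac{YY^\top v}{\nu}\Big\|^2\quad(v\in\mathbb R^n).$$
Thus $\operatorname{var}(v)$ is the sum of the within-class variances. Quadratic forms act on matrices by summing over columns.

**Lemma 4.1.** Assume $(A_\varepsilon)$ with $\varepsilon$ small. With probability at least $1-n^{-1}$:

(a) $\Xi=DX$ for a matrix $D$ with $DY=I_K$ and $|D_{ki}-Y_{ik}/\nu|\le C\varepsilon/\nu$.

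(b) $\operatorname{var}(X\theta)\le(1+C\sqrt\varepsilon)\tau^2\|\Pi_{\mathcal S}\theta\|^2$ for all $\theta\in\mathbb R^d$.

(c) $\|\xi_k\|_\Sigma\le Cs$ for all $k$, and
$$\Big\|\Xi\Xi^\top-\frac{\Delta^2}2P-\frac T\nu I\Big\|+\Big\|\Xi M^\top-\frac{\Delta^2}2P\Big\|\le C(s+\eta\Delta^2).$$

The proof is in Appendix A.1. From now on we work on this event. We rescale the inputs so that $\tau=1$, which changes neither the hypotheses nor the conclusions.

To prove a statement for all small $\varepsilon$, it suffices to prove it along a subsequence of an arbitrary sequence of instances with $\varepsilon\to0$. The notation $o(1)$ refers to such a sequence, along which $n$, $d$, $L$ and the widths may all vary.

By (c), $G_0:=P\Xi\Xi^\top P=P+o(1)$. We have
$$f_{\rm LS}(x)=\mathbf 1/K+G_0^+P\Xi(x-\bar\xi),$$
because this map interpolates the labels and its rows lie in the span of the differences of the data. The projection of $x$ onto the affine hull of the $\xi_k$ is $\Xi^\top f_{\rm LS}(x)$.

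Put $\rho=\Delta^2/(2\tau^2)$ and $p_k=(1-\rho)\mathbf 1/K+\rho e_k$. By (c),
$$\|f_{\rm LS}(\mu_k+q)-p_k\|\le C(s+\eta\Delta^2+\|\Xi q\|).\tag{4.1}$$
For a fresh $q$, each $\langle\xi_k,q\rangle$ has sub-Gaussian norm at most $Cs$. For small $\eta$ it follows that
$$\mathbb P_q\big(\|f_{\rm LS}(\mu_k+q)-p_k\|\ge\rho/5\big)\le C\exp(-c\Delta^4/s^2).\tag{4.2}$$
When $\Delta^2\le Cs$ this holds trivially after enlarging the leading constant.

Two explicit networks give lower bounds on $\gamma^*$. For $G$ positive definite on $\mathbf 1^\perp$, with eigenvalues $g_a$ there, let
$$\varphi_j(G)=\Big(\sum_{a=1}^{K-1}g_a^{-1/j}\Big)^{-j}.$$
Factor $G_0^+P\Xi$ into $L$ matrices with the same nonzero singular values. Choose biases that keep every unit active on the sample. Normalizing the layers gives
$$\gamma^{*2}\ge\varphi_L(G_0).\tag{4.3}$$

For $K=3$ and $L\ge3$, carry the scalar $t=f_{{\rm LS},3}-f_{{\rm LS},1}$ through one active unit in each of the first $L-2$ layers. Then output
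$$e_2+\sigma(t)(e_3-e_2)+\sigma(-t)(e_1-e_2).$$
This network has margin one, and its last two layers have norms $\sqrt2$ and $2$. Any class can take the middle role, so
$$\gamma^{*2}\ge\max_{j\ne k}\frac1{8(e_j-e_k)^\top G_0^+(e_j-e_k)}.\tag{4.4}$$

Finally, for an admissible network, let $Z_l$ and $H_l$ have rows $z_l(x_i)$ and $h_l(x_i)$. Put $a_{\mathcal V}=\|W_1\Pi_{\mathcal V}\|_F^2$ and $a_{\mathcal S}=\|W_1\Pi_{\mathcal S}\|_F^2$. Then
$$a_{\mathcal V}+a_{\mathcal S}\le1,\qquad\|PDZ_1\|_F^2\le\|G_0\|a_{\mathcal V},\qquad\operatorname{var}(Z_1)\le(1+o(1))a_{\mathcal S}.\tag{4.5}$$

### Step 2. Quadratic Forms That ReLU Cannot Increase

**Lemma 4.2.** Let $B$ be symmetric with $B\mathbf 1=0$ and $\|B-P\|\le0.01$, and let $\kappa\in[0.7,1]$. For small $\varepsilon$ the following hold.

(a) The form $\mathcal E(v)=(Dv)^\top B(Dv)+\kappa\operatorname{var}(v)$ satisfies $\mathcal E(\sigma(v))\le\mathcal E(v)$. Equality forces $v$ to be constant or nonnegative.

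(b) Every network satisfies $\gamma(f)\operatorname{tr}B\le\langle B,DZ_L\rangle$. Equality forces $f_{y_i}(x_i)-f_k(x_i)=\gamma(f)$ for all $i$ and all $k\ne y_i$.

*Proof.* (a) Multiply an off-diagonal entry of the matrix of $\mathcal E$ by $\nu^2$. By Lemma 4.1(a), the result is within $0.01+C\varepsilon$ of $-1/K$ if the two labels differ, and of $1-1/K-\kappa$ if they agree. It is negative in both cases. Since $\mathcal E$ vanishes on constants,
$$\mathcal E(v)=\sum_{i<j}c_{ij}(v_i-v_j)^2\quad\text{with all }c_{ij}>0.$$
ReLU increases no difference, and it strictly decreases one unless $v$ is constant or nonnegative.

(b) The matrix $J=D^\top B$ has zero row sums, and $J_{ik}<0$ for $k\ne y_i$. Therefore
$$\langle J,Z_L\rangle=\sum_i\sum_{k\ne y_i}|J_{ik}|\big(f_{y_i}(x_i)-f_k(x_i)\big).$$
The weights sum to $\operatorname{tr}(Y^\top J)=\operatorname{tr}B$. ∎

*Proof of Theorem 3.1.* Take $B=P$ and $\kappa=0.7$. Let $g=\|G_0\|=\|\xi_1-\xi_2\|^2/2=1+o(1)$. Neither ReLU nor an admissible affine layer increases $\mathcal E$. Since $\operatorname{tr}P=\|P\|_F=1$, (4.3) and (4.5) give
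$$g\le\gamma^{*2}\le\mathcal E(Z_L)\le\mathcal E(Z_1)\le g\,a_{\mathcal V}+(0.7+o(1))a_{\mathcal S}.$$
Hence $a_{\mathcal V}=1$ and $\gamma^{*2}=g$. In particular, $f(x_i)=f(\xi_{y_i})$.

Follow the difference between the images of $\xi_1$ and $\xi_2$ through the network. Its norm starts at $\sqrt{2g}$, never increases, and ends at no less than $\sqrt2\gamma^*=\sqrt{2g}$. So the norm is constant. Write $d_0=\xi_1-\xi_2$ and $d_l=z_l(\xi_1)-z_l(\xi_2)$. Constancy of the norm forces
$$h_l(\xi_1)-h_l(\xi_2)=d_l\ \ (l<L),\qquad W_l=\frac{d_ld_{l-1}^\top}{2g},\qquad d_L=\gamma^*(e_1-e_2).$$

Consequently $\langle d_l,h_l\rangle$ is a nondecreasing 1-Lipschitz function of $\langle d_{l-1},h_{l-1}\rangle$. It follows that $f_1-f_2=\psi(t)$, where
$$t=\langle d_0,x-\bar\xi\rangle/g=f_{{\rm LS},1}(x)-f_{{\rm LS},2}(x)$$
and $\psi$ is nondecreasing and $\gamma^*$-Lipschitz. Since $\psi(1)\ge\gamma^*$ and $\psi(-1)\le-\gamma^*$, we have $\psi(t)=\gamma^*t$ on $[-1,1]$. Thus $\psi(t)$ has the sign of $t$ everywhere. The risk bound follows from (4.2). ∎

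### Step 3. The Three-Point Problem

For the rest of the section, $K=3$. Put $m_L=\max\{2^{-L/2},1/4\}$. By (4.3) and (4.4), $\gamma^*\ge m_L-o(1)$. The next result shows that nothing improves on those two constructions to leading order.

**Proposition 4.3.** Suppose an admissible network of depth $L\ge2$ has margin $m>0$ on three inputs $\xi_1,\xi_2,\xi_3$ with labels $1,2,3$. Let $\tilde G_l$ and $G_l$ be the Gram matrices of the centered triples $(z_l(\xi_k))_k$ and $(h_l(\xi_k))_k$. Then
$$m^2\le m_L^2\operatorname{tr}\tilde G_1.$$
If $\operatorname{tr}\tilde G_1\le1+o(1)$ and $m\ge m_L-o(1)$ along a sequence, then one of the following holds along a subsequence.

**(E)** *Equilateral.* $L\le4$, and both $\tilde G_l$ and $G_l$ equal $2^{-l}P+o(1)$ for $1\le l<L$.

**(C)** *Collinear.* $L\ge4$, and after renaming the classes,
$$\|z_1(\xi_1)+z_1(\xi_3)-2z_1(\xi_2)\|=o(1),\qquad\|z_1(\xi_2)-z_1(\xi_1)\|^2=\tfrac12+o(1).$$

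The three inputs in this proposition are arbitrary. Its proof is in Appendix A.2. We now transfer it to the full sample.

**Lemma 4.4.** Let $f$ be admissible, with $L\ge2$ and $\gamma(f)\ge m_L-o(1)$. Then $a_{\mathcal V}=1-o(1)$, and (E) or (C) holds along a subsequence for the points $\xi_k$ of Step 1. Moreover, the $k$-th rows of $DZ_l$ and $DH_l$ are within $o(1)$ of $z_l(\xi_k)$ and $h_l(\xi_k)$.

*Proof.* Draw one training input uniformly from each class, independently, and average the inequality of Proposition 4.3. This gives
$$\gamma(f)^2/m_L^2\le\|PY^\top Z_1/\nu\|_F^2+\tfrac23\operatorname{var}(Z_1).$$
The rows of $D-Y^\top/\nu$ have zero class sums and norm at most $C\varepsilon/\sqrt\nu$. Hence
$$\|DZ_1-Y^\top Z_1/\nu\|_F^2\le C\varepsilon^2\operatorname{var}(Z_1).$$
By (4.5), $1-o(1)\le a_{\mathcal V}+\frac23a_{\mathcal S}$. So $a_{\mathcal V}=1-o(1)$ and $\operatorname{var}(Z_1)=o(1)$.

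The $k$-th row of $DZ_1$ is $z_1(\xi_k)$. Therefore
$$\nu^{-1}\sum_i\|z_1(x_i)-z_1(\xi_{y_i})\|^2=o(1).$$
All later layers are 1-Lipschitz, so the margin on the $\xi_k$ is at least $m_L-o(1)$. Also $\operatorname{tr}\tilde G_1\le\|G_0\|=1+o(1)$, so Proposition 4.3 applies. The last claim follows from the same display, $DY=I$ and $|D_{ki}|\le2/\nu$. ∎

### Step 4. The Network in Each Case

An $o(1)$ approximation is not enough in case (E), because the test signal $\rho$ may be smaller than the approximation error. The following bound is exact.

**Lemma 4.5.** In case (E), $\gamma(f)^2\le\varphi_L(G_0)$ for small $\varepsilon$. If equality holds, then $a_{\mathcal V}=1$, and $Pf(x)=\gamma(f)Pf_{\rm LS}(x)$ whenever $f_{\rm LS}(x)$ is nonnegative.

**Lemma 4.6.** In case (C), let $\{k,j\}=\{1,3\}$. Uniformly in $t\in[0,1]$, at the point $(1-t)\xi_2+t\xi_k$ we have
$$f_2-f_k=\frac{1-2t}4+o(1),\qquad f_2-f_j\ge\frac{1-t}4-o(1),\qquad f_k-f_j\ge\frac t4-o(1).$$

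These lemmas are proved in Appendices A.3 and A.4.

*Proof of Theorem 3.2.* For $L\in\{2,3\}$ only (E) is possible, and (4.3) forces equality in Lemma 4.5. For $L=1$, Lemma 4.2(b) with $B=G_0^+$ and Cauchy–Schwarz give $\gamma^{*2}\le a_{\mathcal V}\varphi_1(G_0)$. Equality again holds by (4.3), with the same conclusion.

Since $a_{\mathcal V}=1$, the network is a $(1+o(1))$-Lipschitz function of $f_{\rm LS}(x)$. Where $f_{\rm LS}(x)=p_k$, class $k$ wins by $\gamma^*\rho\ge\rho/3$. An error on class $k$ therefore requires $\|f_{\rm LS}(x)-p_k\|\ge\rho/5$. Now (4.2) gives (3.1). ∎

*Proof of Theorem 3.3.* The margin is at least $1/4-o(1)$, so the sample is classified correctly. For $L\ge5$, Lemma 4.4 gives case (C), also for approximate maximizers.

For $L=4$ the two constructions tie to leading order, and the sampling fluctuation decides between them. Write the nonzero eigenvalues of $G_0^+$ as $g(1\pm\theta)$ with $0\le\theta=o(1)$. Almost surely $\theta>0$. Indeed, $X$ has a density, and $\|\xi_1-\xi_2\|^2-\|\xi_1-\xi_3\|^2$ is a nonzero rational function of $X$ on the matrices of full row rank. (Condition $(A_\varepsilon)$ implies $d\ge n$.)

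The vectors $e_j-e_k$ span three lines at angles of $60^\circ$. One of them therefore satisfies $(e_j-e_k)^\top G_0^+(e_j-e_k)\le2g(1-\theta/2)$. For $0<\theta<4/5$, (4.4) and the AM–GM inequality give
$$\gamma^{*2}\ge\frac1{16g(1-\theta/2)}>\frac1{16g\sqrt{1-\theta^2}}\ge\varphi_4(G_0).$$
By Lemma 4.5 this excludes (E). So (C) holds for every $L\ge4$.

We next locate the test means. We have $a_{\mathcal V}=1-o(1)$ and $\|\mu_k-\bar\xi\|\le C$. Together with (4.1), this gives
$$z_1(\mu_k)=z_1\big((1-\rho)\bar\xi+\rho\xi_k\big)+o(1).$$
In case (C), $z_1(\bar\xi)=z_1(\xi_2)+o(1)$. Hence
$$f(\mu_k)=f\big((1-\rho)\xi_2+\rho\xi_k\big)+o(1).$$

In part 1, $\rho\le1/2-\delta/26$. By Lemma 4.6, class 2 then wins at all three means by at least $\delta/100$. In part 2, $\rho\ge1/2+\delta/26$, and class $k$ wins at $\mu_k$ by at least $\delta/100$ for each $k$.

Finally, $\|f(\mu_k+q)-f(\mu_k)\|\le\|W_1q\|$. Summing over the rows of $W_1$ shows that $\|W_1q\|^2$ has sub-exponential norm at most $C\|\Sigma\|$. So the noise changes the prediction with probability at most $2\exp(-c\delta^2/\|\Sigma\|)$. Undoing the rescaling and using $\tau^2\ge T/n$ bounds this by $\zeta$. ∎

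## 5 Conclusion and Future Work

On over-parameterized sub-Gaussian mixtures with two classes, the linear theory describes maximum margin ReLU networks exactly at every depth. With three classes it describes them up to depth three. From depth four on, the condition for benign overfitting is governed by the trace of the covariance, and the sharp threshold is $n\Delta^2=6\operatorname{tr}(\Sigma)$.

Our results concern global maximizers, balanced classes and unpenalized biases. We have not shown that gradient descent finds these maximizers. By Theorem 3.3, any algorithm that beats chance below the threshold at depth five or more must stay a constant factor short of the maximum margin. Whether gradient descent does so is open. So is the critical depth for four or more classes.

## A Completing the Proofs of the Main Results

### A.1 Proof of Lemma 4.1

Let $Q$ have rows $q_i$, let $A=QQ^\top$, and let $Y^\circ$ be the one-hot matrix of the $k_i$. Then $X=Y^\circ M+Q$. With probability at least $1-1/(2n)$,
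$$\|A-TI\|\le Cns,\quad\|Q\Sigma Q^\top\|\le Cns^2,\quad\|Q\mu_k\|\le C\sqrt n\,s,\quad\|Q\mu_k\|_\infty\le C\sqrt{\log n}\,s.\tag{A.1}$$
The last two bounds are Bernstein's and Hoeffding's inequalities. The first two follow from the standard net bound (see [4, Appendix A])
$$\|U\Gamma U^\top-\operatorname{tr}(\Gamma)I\|\le C(\sqrt n\|\Gamma\|_F+n\|\Gamma\|),$$
applied with $\Gamma=\Lambda$ and $\Gamma=\Lambda^2$. Here $U$ has $n$ independent copies of $u$ as rows. For large $C$ this bound fails with probability at most $e^{-5n}$.

Let $v$ be a column of $Y$, $Y^\circ$ or $QM^\top$. Write $-i$ for deletion of the $i$-th sample. Block inversion gives
$$(A^{-1}v)_i=(A^{-1})_{ii}\big(v_i-\langle q_i,w_i\rangle\big),\qquad w_i=Q_{-i}^\top A_{-i}^{+}v_{-i}.$$
The vector $w_i$ is independent of $q_i$. So, with probability at least $1-1/(2n)$, we have $|\langle q_i,w_i\rangle|\le C\sqrt{\log n}\|w_i\|_\Sigma$ for all such $v$ and $i$. On (A.1), $\|w_i\|_\Sigma\le Cns\|v\|_\infty/T$ and $T(A^{-1})_{ii}=1+O(\varepsilon)$. Hence
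$$\|TA^{-1}v-v\|_\infty\le C\varepsilon\|v\|_\infty.\tag{A.2}$$

Fix $k$. Write $\xi_k=X^\top r$ with $r=Ye_k/\nu+w$ and $Y^\top w=0$, and take $r$ as the $k$-th row of $D$. Put $a=Y^{\circ\top}r$, so that $\xi_k=M^\top a+Q^\top r$. Since $\xi_k\perp\mathcal S$, the vector $X\xi_k$ is constant on classes. Thus, for some $b\in\mathbb R^K$,
$$Ar=Yb-(Y^\circ-Y)M\xi_k-QM^\top a.\tag{A.3}$$

Let $\beta=\sqrt\nu\|r\|=(1+\nu\|w\|^2)^{1/2}$. Then $\|a\|\le C\beta$ and $\|M\xi_k\|\le C\beta(\Delta^2+s)$. Take the inner product of (A.3) with $w$, and use $\|Y^\circ-Y\|\le\sqrt{2\eta n}$. This gives
$$T\|w\|\le C\beta\sqrt n\,(s+\sqrt\eta\Delta^2).$$
So $\sqrt\nu\|w\|\le C\varepsilon\beta$, which implies $\beta\le2$. Also $\|a-e_k\|\le C\eta+C\sqrt{\eta n}\|w\|$. Using $(A_\varepsilon)$, we obtain
$$T\|w\|^2+\Delta^2\|a-e_k\|\le C(s+\eta\Delta^2).\tag{A.4}$$

*Part (a).* Apply $A^{-1}$ to (A.3). By (A.1) and (A.2),
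$$|r_i-b_{y_i}/T|\le C\varepsilon(\|b\|_\infty/T+1/n).$$
Summing over each class gives $\|\nu b/T-e_k\|_\infty\le C\varepsilon$. Substituting this back proves (a).

*Part (b).* The form $\operatorname{var}$ ignores vectors that are constant on classes. Therefore
$$\nu\operatorname{var}(X\theta)\le\|(Y^\circ-Y)M+Q\|^2\|\Pi_{\mathcal S}\theta\|^2.$$
The matrix norm is at most $\sqrt{\eta n}\,\Delta+\|A\|^{1/2}\le(1+C\sqrt\varepsilon)\sqrt T$.

*Part (c).* Index $r$, $w$ and $a$ by the class, and expand the inner products using $\xi_k=M^\top a_k+Q^\top r_k$. The mixed terms are $O(s)$ by (A.1). The noise terms are
$$r_k^\top Ar_j=T\big(\mathbf 1_{k=j}/\nu+w_k^\top w_j\big)+O(s).$$
Now (A.4) gives the matrix bounds. Finally, $\|\xi_k\|_\Sigma\le\|a_k\|_1s+C\sqrt n\,s\|r_k\|\le Cs$. ∎

### A.2 Proof of Proposition 4.3

In this proof $H_l$ has the three rows $h_l(\xi_k)$, which we view as a triangle. The trace of $G_l$ is one third of the sum of the squared sides. Sides never grow from one stage of the network to the next, so they are all at least $\sqrt2\,m$. Moreover,
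$$\operatorname{tr}G_l\le\operatorname{tr}\tilde G_l,\qquad\operatorname{tr}\tilde G_{l+1}\le\|G_l\|.\tag{A.5}$$
Equality in the first bound forces $G_l=\tilde G_l$.

A *Laplacian* is a symmetric $3\times3$ matrix $B$ with $B\mathbf 1=0$ and nonpositive off-diagonal entries. ReLU does not increase its quadratic form. Summing the margin constraints with weights $-B_{jk}$ gives
$$m\operatorname{tr}B\le\langle BH_{L-1},W_L\rangle\le\|BH_{L-1}\|_F.\tag{A.6}$$

**Coordinates on a triangle.** Fix a layer $l$ and a vertex, named 2. Let $a$ and $b$ be the lengths of the sides $12$ and $23$. Let $\chi$ be minus the cosine of the angle between them. If $g_1,g_2$ are the eigenvalues of $G_l$ on $\mathbf 1^\perp$, then
$$g_1+g_2=\tfrac23(a^2+b^2+\chi ab)\ge\tfrac23(2+\chi)ab,\qquad\sqrt{g_1g_2}=ab\sqrt{(1-\chi^2)/3}.\tag{A.7}$$
For $v\in\mathbb R^3$ put
$$\alpha=\frac{v_2-v_1}a,\quad\beta=\frac{v_3-v_2}b,\quad p=\frac{(\alpha+\beta)^2}2,\quad r=\frac{(\alpha-\beta)^2}2 .$$
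ReLU multiplies $\alpha$ and $\beta$ by factors in $[0,1]$. The sum and difference of two unit vectors are orthogonal. Hence, for $v=H_lw$ with $\|w\|\le1$,
$$|\alpha|,|\beta|\le1,\qquad p=(1+\chi)p_0,\quad r=(1-\chi)r_0,\qquad p_0,r_0\ge0,\quad p_0+r_0\le1.\tag{A.8}$$

If the triangle has no obtuse angle, then it is nondegenerate and $G_l^+$ is a Laplacian. Indeed, the entries of $G_l^+$ are the inner products of the gradients of the barycentric coordinates, and these gradients are inward normals of the sides.

**One remaining layer.** Taking $B=P$ in (A.6) gives
$$4m^2\le\operatorname{tr}G_{L-1}.\tag{A.9}$$
If equality holds, then $P$ minimizes $\operatorname{tr}(B^2G_{L-1})$ among Laplacians of trace two. It is an interior point of that set, so $G_{L-1}\propto P$.

**At least two remaining layers.** Let $l\le L-2$. Let $N$ be a seminorm on $\mathbb R^3$ that vanishes on constants and satisfies
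$$N(\sigma(v))\le N(v),\qquad N(H_lw)\le\|w\|.$$
Since $\|W_{l+1}\|_F\le1$, the sum of $N^2$ over the columns of $H_{l+1}$ is at most one. By Cauchy–Schwarz, $N(H_{l+1}w)\le\|w\|$, so the argument repeats up to $H_{L-1}$. By (A.6),
$$m\operatorname{tr}B\le1\quad\text{for every Laplacian with }\|Bv\|\le N(v)\text{ for all }v.\tag{A.10}$$

We use two kinds of seminorm. First take
$$N^2=\max\{\alpha^2,\ \beta^2,\ \alpha^2-\alpha\beta+\beta^2\}/\vartheta,\qquad\vartheta=\max\{1,\ 3(1-\chi)/2\}.$$
Setting $\alpha$ or $\beta$ to zero does not increase $N$. By convexity, ReLU does not either. Since $\alpha^2-\alpha\beta+\beta^2=(p+3r)/2$, (A.8) gives $N(H_lw)\le\|w\|$. Apply (A.10) to the Laplacian $Bv=(-\alpha,\alpha-\beta,\beta)/\sqrt{2\vartheta}$, whose trace is at least $4/\sqrt{2\vartheta ab}$. At every vertex, this gives
$$16m^2\le ab\max\{2,\ 3(1-\chi)\}.\tag{A.11}$$

Second, take $N^2=v^\top Ev$ for a Laplacian $E$ of rank two, and $B=E^{1/2}$. This $B$ is a Laplacian, because it is a positive combination of $E$ and $P$ by the Cayley–Hamilton theorem. If the triangle has no obtuse angle, the choice $E=G_l^+$ gives $m(g_1^{-1/2}+g_2^{-1/2})\le1$. Hence
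$$16m^2\le4\sqrt{g_1g_2}.\tag{A.12}$$

Otherwise, let vertex 2 be the obtuse one and take $v^\top Ev=(\alpha^2+\beta^2)/(1+\chi)$, which is allowed by (A.8). Then
$$(\operatorname{tr}E^{1/2})^2=\frac{2/a^2+2/b^2+2\sqrt3/(ab)}{1+\chi}\ge\frac{4+2\sqrt3}{(1+\chi)ab}.$$
Together with (A.11), this yields
$$16m^2\le ab\,h(\chi),\qquad h(\chi)=\min\big\{2.15(1+\chi),\ \max\{2,3(1-\chi)\}\big\}.\tag{A.13}$$
We have $h\le2.48$ on $[0,0.15]$, $h\le2.55$ on $[0.15,1/3]$, and $h=2$ on $[1/3,1]$.

By (A.7), $(\operatorname{tr}G_l^{1/2})^2\ge ab\,k(\chi)$, where
$$k(\chi)=\tfrac23(2+\chi)+2\sqrt{(1-\chi^2)/3}.$$
This function is concave, with $k(0)>2.48$, $k(0.15)>2.57$, $k(1/3)>2.64$ and $k(1)=2$. So $h<k$ on $[0,1)$. Also, the sides at an obtuse vertex are the two shortest. Thus (A.12) and (A.13) imply, for every triangle,
$$4m\le\operatorname{tr}G_l^{1/2},\qquad\text{and}\qquad16m^2\le2.55\,ab\ \text{ at every vertex}.\tag{A.14}$$
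Equality in the first bound forces the triangle to be equilateral or collinear. In particular,
$$8m^2\le\operatorname{tr}G_l,\quad\text{with equality only if }G_l\propto P.\tag{A.15}$$

**At least three remaining layers.** For $l\le L-3$ we claim that
$$16m^2\le\operatorname{tr}G_l,\tag{A.16}$$
with equality only for an equilateral triangle or three equally spaced collinear points.

Suppose first that the triangle has no obtuse angle. Since $G_l^+$ is a Laplacian,
$$\operatorname{tr}(G_l^+G_{l+1})\le\operatorname{tr}(G_l^+\tilde G_{l+1})\le1.$$
Cauchy–Schwarz then gives $(\operatorname{tr}G_{l+1}^{1/2})^2\le\operatorname{tr}G_l$, with equality only if $G_{l+1}\propto G_l^2$. Applying (A.14) at layer $l+1$ proves (A.16). In the equality case $G_{l+1}$ has rank two, so it is equilateral, and then so is $G_l$.

Suppose next that vertex 2 is obtuse, and use the coordinates of layer $l$. Consider the convex form
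$$p+(1+2\chi)r=(1+\chi)(\alpha^2+\beta^2)-2\chi\alpha\beta.$$
Under (A.8) it is at most $1+\chi$, and this remains true when $\alpha$ or $\beta$ is set to zero. By convexity it remains true after adding a bias and applying ReLU. Let $\bar p,\bar r$ be the sums of $p,r$ over the columns of $H_{l+1}$. Since $\|W_{l+1}\|_F\le1$,
$$\bar p+\bar r\le1+\chi-2\chi\bar r.\tag{A.17}$$

Let $a',b',\chi'$ describe layer $l+1$ at the same vertex. By AM–GM,
$$\bar p+\bar r\ge\frac{2a'b'}{ab},\qquad\bar r\ge\frac{(1-\chi')a'b'}{ab}.$$
Put $\omega=16m^2/(ab)$. Then (A.11) and (A.14) at layer $l+1$ give
$$\omega\le\max\{\bar p+\bar r,\ 3\bar r\},\qquad\omega\le1.275(\bar p+\bar r).$$
If $\omega>1+\chi$, the first bound and (A.17) force $\bar r>1/3$. The second then gives $\omega\le1.275(1+\chi/3)$. In all cases,
$$\omega\le\max\{1+\chi,\ 0.64(2+\chi)\}\le\tfrac23(2+\chi).$$
By (A.7) this proves (A.16), with equality only if $\chi=1$ and $a=b$.

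**Conclusion.** Applying (A.9), (A.15) or (A.16) at $l=1$ gives $m^2\le m_L^2\operatorname{tr}G_1\le m_L^2\operatorname{tr}\tilde G_1$.

For the second assertion, pass to a subsequence along which $m$ and the Gram matrices of the first three hidden layers (or all of them, if fewer) converge. We may also keep $\min\{L,5\}$ and the obtuse vertex of each triangle, if any, constant.

The equality cases above were deduced only from inequalities between $m$ and these Gram matrices. Those inequalities pass to the limit. Indeed, all sides stay bounded away from zero, and triangles without an obtuse angle therefore stay nondegenerate.

In the limit, $\tilde G_1=G_1$ has trace one and equality holds. If this triangle is collinear and equally spaced, then $L\ge4$ and we have (C). Otherwise $G_1=P/2$, which is (E) for $L=2$.

For $L\ge3$, (A.5) then gives $\operatorname{tr}G_2\le\operatorname{tr}\tilde G_2\le1/2$, and hence $m_L^2\le m_{L-1}^2/2$. This forces $L\le4$ and equality at layer 2, so $\tilde G_2=G_2=P/4$. If $L=4$, one more repetition gives $\tilde G_3=G_3=P/8$. This is (E). ∎

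### A.3 Proof of Lemma 4.5

Let $\tilde\Gamma_l$ and $\Gamma_l$ be the Gram matrices of the rows of $PDZ_l$ and $PDH_l$. By Lemma 4.4, both equal $2^{-l}P+o(1)$ for $l<L$. For $2\le l<L$ we have $PDZ_l=PDH_{l-1}W_l^\top$. So the second singular value of $W_l$ is at least $2^{-1/2}-o(1)$, and admissibility gives
$$\|W_l\|^2\le\tfrac12+o(1).\tag{A.18}$$

We need two properties of $\varphi_j$. First, it is a constant multiple of a power mean of the eigenvalues with negative exponent. It is therefore homogeneous of degree one and concave, since a symmetric concave function of the eigenvalues is concave in the matrix [6]. Its gradient at a positive multiple of $P$ is $2^{-j-1}P$.

Second, suppose that $U=PU$ and $UW^\top$ both have rank two, and let $\Pi$ project onto the row space of $U$. For $j\ge2$,
$$\varphi_{j-1}(UW^\top WU^\top)\le\|W\Pi\|_F^2\,\varphi_j(UU^\top).\tag{A.19}$$
To see this, work on $\mathbf 1^\perp$. Write $U=G^{1/2}O$ with $OO^\top=I$, and let $S=(OW^\top WO^\top)^{1/2}$. Hölder's inequality for Schatten quasi-norms gives
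$$\|G^{-1/2}\|_{2/j}\le\|S\|_F\,\|(G^{1/2}S)^{-1}\|_{2/(j-1)}.$$
This is (A.19), because $\|G^{-1/2}\|_{2/j}=\varphi_j(G)^{-1/2}$ and $\|S\|_F=\|W\Pi\|_F$.

For $1\le l<L\le4$, let $\kappa_l=1-l/10$ and define
$$\tilde\Phi_l=\varphi_{L-l}(\tilde\Gamma_l)+2^{l-L-1}\kappa_l\operatorname{var}(Z_l),\qquad\Phi_l=\varphi_{L-l}(\Gamma_l)+2^{l-L-1}\kappa_l\operatorname{var}(H_l).$$
We show that these quantities do not increase through the network.

- *First layer.* By (A.19), (4.5) and $\varphi_L(G_0)=2^{-L}+o(1)$,
$$\tilde\Phi_1\le(a_{\mathcal V}+0.95\,a_{\mathcal S})\varphi_L(G_0).$$
- *ReLU.* Use Lemma 4.2(a) with $\kappa=\kappa_l$ and $B=2^{L-l+1}\nabla\varphi_{L-l}(\tilde\Gamma_l)=P+o(1)$. Concavity and homogeneity give
$$\Phi_l\le2^{l-L-1}\mathcal E(H_l)\le2^{l-L-1}\mathcal E(Z_l)=\tilde\Phi_l.$$
- *Inner affine layers.* By (A.18), (A.19) and $\kappa_{l+1}=\kappa_l-0.1$, we have $\tilde\Phi_{l+1}\le\Phi_l$.
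- *Last layer.* Lemma 4.2(b) with $B=2^{1-L}\Gamma_{L-1}^+$ gives $\gamma(f)\operatorname{tr}B\le\|BDH_{L-1}\|_F$. That is, $\gamma(f)^2\le\varphi_1(\Gamma_{L-1})\le\Phi_{L-1}$.

Chaining these inequalities proves $\gamma(f)^2\le\varphi_L(G_0)$.

Suppose equality holds. Then $a_{\mathcal V}=1$, so $f(x)=f(\Xi^\top f_{\rm LS}(x))$ and $z_l(x_i)=z_l(\xi_{y_i})$. By the equality case of Lemma 4.2(a), each hidden pre-activation is constant or nonnegative on $\{\xi_1,\xi_2,\xi_3\}$. By induction on $l$, every layer is then affine on the convex hull of these points. By the equality case of Lemma 4.2(b), $Pf(\xi_k)=\gamma(f)Pe_k$. Affine interpolation on the hull completes the proof. ∎

### A.4 Proof of Lemma 4.6

Parametrize the segments from $\xi_1$ to $\xi_2$ and from $\xi_2$ to $\xi_3$ by $t,t'\in[0,1]$. For each unit, let $\alpha$ be its derivative in $t$ on the first segment and $\beta$ its derivative in $t'$ on the second. These exist outside finitely many parameter values. Define the norm
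$$N(\alpha,\beta)^2=\max\{\alpha^2,\ \beta^2,\ \alpha^2-\alpha\beta+\beta^2\}.$$

We have $N(\alpha,\beta)\le|\alpha|+|\beta-\alpha|$. So in case (C), the sum of $N^2$ over the first-layer pre-activations is at most $1/2+o(1)$. As in Appendix A.2, neither ReLU nor an admissible affine layer increases this sum.

Let $\boldsymbol\alpha(t)$ and $\boldsymbol\beta(t')$ be the vectors of derivatives of $h_{L-1}$. Then the matrix
$$J(t,t')=(e_2-e_1)\boldsymbol\alpha(t)^\top+(e_3-e_2)\boldsymbol\beta(t')^\top$$
satisfies $\|J\|_F^2\le1+o(1)$. Its average $\bar J$ over the unit square satisfies
$$\|\bar J\|_F\ge\langle\bar J,W_L\rangle=(e_2-e_1)^\top\big(f(\xi_2)-f(\xi_1)\big)+(e_3-e_2)^\top\big(f(\xi_3)-f(\xi_2)\big).$$
The right side is a sum of four margins, each at least $1/4-o(1)$. Therefore each equals $1/4+o(1)$, and $\|\bar J\|_F=1+o(1)$. It follows that
$$2\int\|\boldsymbol\alpha-\bar{\boldsymbol\alpha}\|^2+2\int\|\boldsymbol\beta-\bar{\boldsymbol\beta}\|^2=\iint\|J\|_F^2-\|\bar J\|_F^2=o(1).$$
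So on each segment, $f$ is uniformly within $o(1)$ of the linear interpolation of its endpoint values. Up to $o(1)$, those values satisfy
$$\begin{aligned}&\text{at }\xi_2:&&f_2-f_k=\tfrac14,&&f_2-f_j=\tfrac14,&&f_k-f_j=0,\\&\text{at }\xi_k:&&f_2-f_k=-\tfrac14,&&f_2-f_j\ge0,&&f_k-f_j\ge\tfrac14 .\end{aligned}$$
Interpolating between the two rows proves the lemma. ∎
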